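# Power-Law Tails of SGD in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-dimensional linear regression, stochastic gradient descent (SGD) with a constant stepsize can turn light-tailed data into power-law tails. The known proofs need a negative Lyapunov exponent. In kernel regression, and in every other unregularized least-squares problem with infinitely many features, this exponent is never negative, and the iterates need not have a limit law in the parameter space. We prove that the predictions and the excess risk still converge to laws with exact power-law tails. The tail-index is the right endpoint of an interval on which the usual moment function equals one. For Gaussian inputs with any trace-class covariance, the result holds whenever the expected risk stays bounded. It also covers regimes with infinite variance, and kernel regression with bounded features and labels.

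## 1 Introduction

Let $\mathcal H$ be a separable real Hilbert space, and consider the problem

$$\min_{x\in\mathcal H}F(x):=\tfrac12\,\mathbb E\big(\langle a,x\rangle-y\big)^2,$$

where $(a,y)\in\mathcal H\times\mathbb R$ is a random data point. Suppose that $F$ has a minimizer $x_\star$, and write $y=\langle a,x_\star\rangle+\varepsilon$. With i.i.d. data, stepsize $\eta$ and batches $\Omega_k=\{b(k-1)+1,\dots,bk\}$, SGD takes the form

$$x_k-x_\star=M_k(x_{k-1}-x_\star)+q_k,\qquad M_k=I-\frac\eta b\sum_{i\in\Omega_k}a_i\otimes a_i,\qquad q_k=\frac\eta b\sum_{i\in\Omega_k}\varepsilon_ia_i.$$

Put $\Pi_k=M_k\cdots M_1$ and

$$\rho=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|\Pi_k\|,\qquad h(s)=\lim_{k\to\infty}\big(\mathbb E\|\Pi_k\|^s\big)^{1/k}.$$

The main theorem of Gürbüzbalaban, Şimşekli and Zhu (2021) concerns $\mathcal H=\mathbb R^d$. It states that if $\rho<0$ and $h(\alpha)=1$ has a unique positive root, then every projection of the stationary law has a tail asymptotic to a positive multiple of $t^{-\alpha}$. The argument goes back to Kesten (1973). Damek and Mentemeier (2024) pointed out gaps in the verification of its hypotheses. They obtained a more general finite-dimensional statement from the work of Guivarc'h and Le Page (2016), again with $\rho<0$.

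Other studies give tail bounds for nonlinear recursions (Hodgkinson and Mahoney, 2021), multi-pass SGD (Pavasovic et al., 2023) and diffusion approximations (Jiao and Keller-Ressel, 2024). Li and Wu (2026) treat dependent inputs in fixed dimension. Exact tails are also known when the noise is already heavy-tailed, both for nonlinear SGD (Li et al., 2026) and for linear series in Banach spaces (Meinguet and Segers, 2010). The theory of SGD in Hilbert space has concentrated on the expected risk (Dieuleveut and Bach, 2016; Zou et al., 2021).

There is a basic obstruction to joining these lines of work. The operator $\Pi_k-I$ has finite rank, so in infinite dimensions $\|\Pi_k\|\ge1$. Hence $\rho\ge0$ and $h\ge1$. By convexity, $h(s)=1$ has either no positive root or an interval of them. Both hypotheses of the finite-dimensional theorem therefore fail, for every stepsize and every data distribution.

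**Contributions.** We prove exact power-law tails without these hypotheses, with the index

$$\alpha:=\sup\{s\ge0:\ h(s)\le1\}. \tag{1.1}$$

Theorem 1 covers the predictions and the excess risk, and replaces exponential contraction by a summability condition. Theorem 2 shows that, for a large class of inputs, this condition is also necessary. For Gaussian inputs we give an explicit range of stepsizes and identify $\alpha$ as the limit of the finite-dimensional indices. To our knowledge, these are the first exact tail asymptotics for unregularized SGD with light-tailed data in infinite dimensions.

Several ideas in the proofs have precedents. Junk and Lacoin (2024) study directed polymers by stopping a martingale at a high level, controlling the overshoot and using localization. They determine the tail up to constant factors, with an exponent given by the onset of exponential moment growth, as in (1.1). Our invariant norm is of the kind studied for matrices by Protasov (2008). Our maximum principle is a variant of the Choquet–Deny argument in renewal theory (Feller, 1971, Chapter XI; see also Guivarc'h and Le Page, 2016). The finite-size criterion behind Theorem 2 is in the spirit of Derrida et al. (2009). The main new work is to obtain the necessary compactness without a spectral gap (Lemmas 9–11).

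## 2 Technical Background

**Notation.** Let $\Sigma=\mathbb E[a\otimes a]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $\varphi_i$. Set

$$z(u)=\|\Sigma^{1/2}u\|,\qquad T=\mathbb EM_1=I-\eta\Sigma,\qquad \theta_k=\|\Sigma^{1/2}\Pi_k\Sigma^{1/2}\|_{HS},$$

where $HS$ denotes the Hilbert–Schmidt norm. The excess risk is $R(x)=F(x)-F(x_\star)=\frac12z(x-x_\star)^2$. We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable or vector.

**Martingale inequalities.** We use five classical inequalities for a filtration $(\mathcal F_k)$. Their constants depend only on the exponents.

- **(I1)** For Hilbert-valued martingale differences and $1<p\le2$, we have $\mathbb E\|\sum d_j\|^p\le C\sum\mathbb E\|d_j\|^p$ (see Pisier, 2016).
- **(I2)** For real martingale differences and $s\ge2$ (Burkholder, 1973),
$$\mathbb E\sup_k\Big|\sum_{j\le k}d_j\Big|^s\le C\,\mathbb E\Big(\sum_j\mathbb E[d_j^2\mid\mathcal F_{j-1}]\Big)^{s/2}+C\sum_j\mathbb E|d_j|^s.$$
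- **(I3)** Let $Y_k\ge0$ be adapted, and let $A_k\ge0$ be predictable and nondecreasing. If $\mathbb EY_\sigma\le\mathbb EA_\sigma$ for all bounded stopping times $\sigma$, then $\mathbb E\sup_kY_k^r\le C\,\mathbb EA_\infty^r$ for $0<r<1$ (Lenglart, 1977).
- **(I4)** If $f_k\ge0$ is adapted and $\mathbb E[\sum_{j\ge k}f_j\mid\mathcal F_k]\le Y$ for all $k$, then $\|\sum f_j\|_r\le r\|Y\|_r$ for $r\ge1$ (Garsia, 1973).
- **(I5)** For $1<p<\infty$, we have $\|(\sum\mathbb E[f_j\mid\mathcal F_{j-1}]^2)^{1/2}\|_p\le C\|(\sum f_j^2)^{1/2}\|_p$ (Stein, 1970).

## 3 Setup and Main Theoretical Results

The dimension of $\mathcal H$ may be finite or infinite. Since $x_\star$ is a minimizer, $\mathbb E[\varepsilon a]=0$. We make the following assumptions.

- **(A1)** $\|a\|$ and $\varepsilon$ have moments of all orders, and $\mathbb P(\varepsilon a\ne0)>0$.
- **(A2)** No closed subspace $W\ne\{0\},\mathcal H$ satisfies $\mathbb P(a\in W\cup W^\perp)=1$.
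- **(A3)** $\mathbb P(\eta\|a\|^2>2)>0$. Moreover, either $\|a\|$ has no atoms, or $b\ge2$ and $a$ has no atoms.
- **(A4)** One of the following holds.
  - **(a)** $\sum_k\mathbb E\theta_k^p<\infty$ for some $p\in(1,2]$, and for every $s\ge2$ there is a constant $K_s$ with
  $$\|\langle a,u\rangle\|_s\le K_s\,z(u)\qquad\text{for all }u\in\mathcal H. \tag{3.1}$$
  - **(b)** $a$ has compact support, $\varepsilon$ is bounded, and $\sum_k\mathbb Ez(\Pi_ku)^2\le C\|u\|^2$ for all $u$. In this case we set $p=2$.

Assumption (A2) prevents the problem from splitting into two orthogonal problems, and it implies that $\Sigma$ is injective. Condition (3.1) holds for Gaussian inputs. Alternative (b) is meant for kernel features.

The directions in which we study the iterates form the space

$$\mathcal E=\{u\in\mathcal H:N(u)<\infty\},\qquad N(u)=\Big(\sum_{k\ge0}\mathbb Ez(\Pi_ku)^p\Big)^{1/p}.$$

Lemmas 5 and 6 show that $N(u)^p$ is comparable to $\sum_kz(T^ku)^p$, and that $\mathcal E$ contains every $\varphi_i$ and almost every input. If $p=2$, then $\mathcal E=\mathcal H$ with an equivalent norm.

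**Theorem 1.** *Assume (A1)–(A4), and define $\alpha$ by (1.1). Then $p<\alpha<\infty$. If $\dim\mathcal H=\infty$, then $\rho=0$ and $h=1$ on $[0,\alpha]$. For every $x_0\in\mathcal H$ the following limits exist and do not depend on $x_0$.*

*(i) For $u\in\mathcal E$, the projection $\langle u,x_k-x_\star\rangle$ converges in law to a random variable $X(u)$, and*

$$\lim_{t\to\infty}t^\alpha\,\mathbb P(X(u)>t)=\lim_{t\to\infty}t^\alpha\,\mathbb P(X(u)<-t)=c_\alpha(u).$$

*Here $0<c_\alpha(u)<\infty$ for $u\neq0$. On $N$-bounded sets, $c_\alpha$ is continuous for the weak topology of $\mathcal H$.*

*(ii) The vector $\Sigma^{1/2}(x_k-x_\star)$ converges in law in $\mathcal H$ to a random vector $\xi$. For every Lipschitz, positively $1$-homogeneous $\Phi:\mathcal H\to\mathbb R$, the quantity $t^\alpha\mathbb P(\Phi(\xi)>t)$ has a finite limit. The limiting excess risk $R_\infty=\frac12\|\xi\|^2$ satisfies*

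$$\lim_{t\to\infty}t^{\alpha/2}\,\mathbb P(R_\infty>t)\in(0,\infty).$$

In $\mathbb R^d$, condition (3.1) is automatic and the summability in (A4a) means $h(p)<1$. For noisy labels and inputs with a density, Theorem 1 thus recovers the theorem of Gürbüzbalaban et al. (2021) whenever $\alpha>1$.

Our second result describes (A4a) in terms of the behavior of the algorithm.

**Theorem 2.** *Assume (A1)–(A3) and (3.1), and let $\varepsilon$ be centered and independent of $a$. Let $p\in(1,2]$ satisfy*

$$\sum_k\|\Sigma T^k\|_{HS}^p<\infty. \tag{3.2}$$

*For any $x_0\in\mathcal H$, the following are equivalent.*

*(i) $\sum_k\mathbb E\theta_k^p<\infty$.*

*(ii) $\sup_k\mathbb ER(x_k)^{p/2}<\infty$.*

*(iii) $R(x_k)$ converges in law, and the tail of its limit is asymptotic to $ct^{-\gamma/2}$ for some $c>0$ and $\gamma>p$.*

**The spectral condition.** Suppose $\eta\lambda_1<2$. Then (3.2) always holds for $p=2$. In general $\|\Sigma T^k\|_{HS}^2\le C\sum_i\min(\lambda_i^2,k^{-2})$. So if $\lambda_i=O(i^{-\beta})$ with $\beta>1$, then (3.2) holds for all $p>2\beta/(2\beta-1)$. If the eigenvalues decay faster than every power, it holds for all $p>1$.

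**Where the heavy tails are.** Let $\dim\mathcal H=\infty$ and $p=2$, with independent centered noise of variance $\sigma^2$. By (B.2) below,

$$\mathbb EX(u)^2=\frac{\eta^2\sigma^2}{b}N(u)^2\ge\frac{\eta\sigma^2}{2b}\|u\|^2.$$

By (B.9), the variables $X(\varphi_i)$ are bounded in $L^r$ for some $r>2$, so they do not tend to zero in probability. Thus $x_k$ has no limit law in $\mathcal H$. Yet $c_\alpha(\varphi_i)\to0$ by Theorem 1. The variance is spread over all eigendirections, while the heavy tail is concentrated in the leading ones.

**The role of (A3).** If $\eta\|a\|^2\le2$ almost surely, then $\|\Pi_k\|\le1$. Lemma 9, which does not use (A3), then shows that $X(u)$ has moments of all orders. The first part of (A3) is therefore necessary.

## 4 Examples

**Gaussian inputs.** Let $\eta_{crit}$ be the unique solution in $(0,\,2b/((b+1)\lambda_1))$ of

$$\sum_i\frac{\eta\lambda_i}{2b-(b+1)\eta\lambda_i}=1. \tag{4.1}$$

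This is the familiar mean-square threshold; see Feuer and Weinstein (1985) for $b=1$ in finite dimension. For $\Sigma=\lambda I_d$ it equals the critical stepsize $2b/(\lambda(d+b+1))$ of Gürbüzbalaban et al. (2021).

**Proposition 3.** *Let $\dim\mathcal H=\infty$, let $a\sim\mathcal N(0,\Sigma)$ with $\Sigma$ injective, and assume (A1).*

*(i) Assumption (A4a) holds with $p=2$ if and only if $\eta<\eta_{crit}$. In that case Theorem 1 applies, with $\mathcal E=\mathcal H$ and $\alpha>2$.*

*(ii) Assume (A4a). Let $h_d$ be the function $h$ for the problem in $\mathbb R^d$ that keeps the first $d$ coordinates of $a$. Then $h_d=1$ has a unique positive root $\alpha_d$, and $\alpha_d\downarrow\alpha$.*

*(iii) Let $b=1$ and $1<p<p'<2$. There are $\eta$ and $\Sigma$ for which Theorem 1 applies with $p<\alpha\le p'$.*

**Kernel regression.** Power laws also appear when all the data are bounded.

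**Corollary 4.** *Let $\omega$ have an atomless law with compact support $\mathcal X\subset\mathbb R^n$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathsf k(\omega,\omega')=\exp(-|\omega-\omega'|^2)$ on $\mathcal X$. Let $a=\mathsf k(\omega,\cdot)$ and $y=x_\star(\omega)+\varepsilon$, where $x_\star\in\mathcal H$ and $\varepsilon$ is bounded, conditionally centered and not almost surely zero. Suppose that*

$$b\ge2,\qquad 2<\eta<\frac{2b}{1+(b-1)\lambda_1}.$$

*This interval is nonempty. At every $\omega_0\in\mathcal X$, the error $x_k(\omega_0)-x_\star(\omega_0)$ converges in law. Both tails of its limit are asymptotic to $c(\omega_0)t^{-\alpha}$, with $c(\omega_0)>0$ and $2<\alpha<\infty$.*

## 5 Conclusion and Future Directions

Exact power-law tails of SGD do not depend on exponential contraction, and they persist with infinitely many features. Three questions are not settled here.

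(i) We do not treat limit laws whose tail-index is at or below the infimum of the exponents $p$ satisfying (3.2).

(ii) Our compactness argument gives no rate of convergence for $t^\alpha\mathbb P(X(u)>t)$.

(iii) It is natural to ask for the limit law of the averaged iterates, since the slow directions create long memory.

## Appendix A. Proofs of Main Results

These proofs use the lemmas of Appendix B, which do not depend on this appendix.

Let $\mathcal F_k$ be generated by the first $k$ batches. Put $Z_k=M_k-T$ and $\Pi_{j,k}=M_k\cdots M_j$, with empty products equal to $I$. The pair $(M,Z)$ is a fresh copy of $(M_1,Z_1)$, and $Pf(u)=\mathbb Ef(Mu)$. We call $f$ *harmonic* if $Pf=f$. By Lemma 7,

$$X(u)=\lim_kS_k(u),\qquad S_k(u)=\sum_{j=1}^k\langle\Pi_{j-1}u,q_j\rangle,$$

and we set $S_\infty=X$. Lemma 11 provides a harmonic function $e$ such that $e^{1/\alpha}$ is a norm on $\mathcal E$.

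For a tuple $U\in\mathcal E^m$, operators and the maps $X,S_k$ act coordinatewise. The quantities $N(U)$, $z(U)$ and $e(U)$ are sums over the coordinates. The balls $B_L=\{N\le L\}$ are compact for the metric $z$, the function $e$ is $z$-continuous on them, and $e\le N^\alpha$. Define

$$\tau_r=\inf\{k\ge0:e(\Pi_kU)>r^\alpha\}.$$

Constants $C$ may depend on the model, the exponents, $m$ and the test function. They do not depend on vectors, stopping times, or $t,r,\delta,L$, unless a subscript says so.

### A.1 Proof of Theorem 1

The claims about $\alpha$, $\rho$, $h$ and convergence in law are proved in Lemmas 7 and 11. Fix $s>\max(\alpha,2)$. A *test function* is a bounded Lipschitz function that vanishes near the origin. For a test function $\psi$ on $\mathbb R^m$, set

$$g_t(U)=t^\alpha\,\mathbb E\psi(X(U)/t).$$

Steps 1–3 show that $g_t(U)$ converges as $t\to\infty$.

**Step 1: limit points.** The tail bound (B.9) gives

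$$|g_t(U)|\le C\big(e(U)+t^{\alpha-s}N(U)^s\big). \tag{A.1}$$

Suppose that $\psi$ vanishes on $\{|x|\le2c_0\}$. For $0<\delta\le c_0$,

$$|\psi(x+y)-\psi(x)|\le C\delta\,\mathbf 1_{|x|>c_0}+C\,\mathbf 1_{|y|>\delta}. \tag{A.2}$$

Hence every random vector $Y$ satisfies

$$\Big|t^\alpha\mathbb E\psi\Big(\frac{X(U)+Y}t\Big)-g_t(U)\Big|\le C\delta\big(e(U)+t^{\alpha-s}N(U)^s\big)+Ct^\alpha\mathbb P(|Y|>\delta t). \tag{A.3}$$

Taking $Y=X(V-U)$ and using (B.9), we find for $U,V\in B_L$ that

$$|g_t(V)-g_t(U)|\le C\delta L^\alpha+C\delta^{-\alpha}e(V-U)+C_{L,\delta}\,t^{\alpha-s}.$$

So the functions $g_t$ are asymptotically equicontinuous on $(B_L,z)$. By the Arzelà–Ascoli argument, every sequence $t_n\to\infty$ has a subsequence along which $g_t$ converges uniformly on each $B_L$.

Let $\mathcal G$ be the set of these limits. Each $G\in\mathcal G$ is $z$-continuous on balls and satisfies $|G|\le Ce$. A diagonal argument shows that $\mathcal G$ is sequentially compact for uniform convergence on balls. Since $g_t(cU)=c^\alpha g_{t/c}(U)$, the set $\mathcal G$ is also invariant under

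$$G\mapsto G^c:=c^{-\alpha}G(c\,\cdot),\qquad c>0.$$

Now take $Y=-S_1(U)$ in (A.3). This vector has all moments, so $Pg_t(U)-g_t(U)\to0$. By (A.1) and dominated convergence, every $G\in\mathcal G$ is harmonic.

**Step 2: limit points are homogeneous.** We use the set of operators $\mathcal M$ and the set of eigenvalues $\Lambda$ from Lemma 8. Fix $\kappa\in\Lambda$, with corresponding operator $M_*\in\mathcal M$ and unit eigenvector $w$. Define

$$D_G(U)=|\kappa|^{-\alpha}G(\kappa U)-G(U),\qquad \mu=\sup_{G\in\mathcal G,\ U\ne0}\frac{D_G(U)}{e(U)}<\infty.$$

Suppose that $\mu>0$. The functions $F_G=\mu e-D_G$ are nonnegative, harmonic and at most $Ce$. They satisfy $F_{G^c}(U)=c^{-\alpha}F_G(cU)$.

We first show that the supremum is attained. Choose $G_n$ and $U_n\ne0$ with $F_{G_n}(U_n)\le e(U_n)/n$. Choose $r_n$ so large that (B.11) holds for $U_n$, and let $\tau$ and $\mathcal D$ be the corresponding stopping time and event. By (B.10) and (B.11),

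$$\mathbb E[F_{G_n}(\Pi_\tau U_n);\mathcal D]\le\frac{e(U_n)}n\le\frac2n\,\mathbb E[e(\Pi_\tau U_n);\mathcal D].$$

Some outcome in $\mathcal D$ therefore gives a point $V_n=\Pi_\tau U_n/r_n$ with

$$V_n\in B_{L_0},\qquad e(V_n)\ge1,\qquad F_{G_n^{r_n}}(V_n)\le2L_0^\alpha/n.$$

By compactness there are $G\in\mathcal G$ and $V\ne0$ with $F_G(V)=0$.

Since $F_G$ is continuous, nonnegative and harmonic, its zero set is invariant under $\mathcal M$. By Lemma 8(i), the orbit of a nonzero coordinate of $V$ spans a dense subspace of $\mathcal E$. Moving $V$ along its orbit, we may assume that some coordinate is not orthogonal to $w$. Lemma 8(ii) then gives $\kappa^{-n}M_*^nV\to V_*\ne0$ in $\mathcal E^m$.

Let $c_n=\kappa^{2n}$, and let $G'\in\mathcal G$ be a limit point of $G^{c_n}$. For every $j\ge0$,

$$F_{G^{c_n}}\big(\kappa^{-2n}M_*^{2n+j}V\big)=0,\qquad\text{and hence}\qquad F_{G'}(\kappa^jV_*)=0.$$

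Thus the sequence $|\kappa|^{-j\alpha}G'(\kappa^jV_*)$ increases by $\mu e(V_*)>0$ at each step. It is also bounded by $Ce(V_*)$, a contradiction.

We conclude that $D_G\le0$ for all $G$. Replacing $\psi$ by $-\psi$ gives $D_G=0$. The nonzero numbers $\kappa$ with $G(\kappa\,\cdot)=|\kappa|^\alpha G$ form a closed multiplicative group. By Lemma 8(iii),

$$G(\kappa U)=|\kappa|^\alpha G(U)\qquad\text{for all real }\kappa\ne0. \tag{A.4}$$

**Step 3: the limit exists.** Let $G=\lim g_{t_n}\in\mathcal G$. Fix $U$ and $n$, and for large $t$ put $r=t/t_n$ and $\tau=\tau_r$. The strong Markov property gives

$$t^\alpha\mathbb E\psi\Big(\frac{X(U)-S_\tau(U)}t\Big)=r^\alpha\,\mathbb E[g_{t_n}(\Pi_\tau U/r);\tau<\infty]. \tag{A.5}$$

By (A.3) and (B.8), the left side differs from $g_t(U)$ by at most $Ce(U)(\delta+\delta^{-s}t_n^{\alpha-s})+o(1)$ as $t\to\infty$. On the other hand, (B.10) and (A.4) give

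$$G(U)=r^\alpha\,\mathbb E[G(\Pi_\tau U/r);\tau<\infty]. \tag{A.6}$$

We compare the right sides of (A.5) and (A.6). When $\Pi_\tau U/r\in B_L$, we use $r^\alpha\mathbb P(\tau<\infty)\le e(U)$. Outside $B_L$ we use (B.8) together with the bound

$$|g_{t_n}|+|G|\le C(L^{\alpha-s}+t_n^{\alpha-s})N^s,$$

which follows from (A.1). This yields

$$\limsup_{t\to\infty}|g_t(U)-G(U)|\le Ce(U)\Big(\delta+(1+\delta^{-s})t_n^{\alpha-s}+L^{\alpha-s}+\sup_{B_L}|g_{t_n}-G|\Big).$$

Let $n\to\infty$, then $L\to\infty$ and $\delta\to0$. We obtain $g_t(U)\to G(U)$.

**Step 4: proof of (i).** Take $m=1$ and test functions with $\mathbf 1_{(1+\delta,\infty)}\le\psi_\delta\le\mathbf 1_{(1,\infty)}$. Their limits $G_\delta$ satisfy

$$G_\delta(u)\le\liminf_{t\to\infty} t^\alpha\mathbb P(X(u)>t)\le\limsup_{t\to\infty} t^\alpha\mathbb P(X(u)>t)\le(1+\delta)^\alpha G_\delta(u). \tag{A.7}$$

By (B.9), $G_\delta\le Ce$ uniformly in $\delta$. So $c_\alpha$ exists and is the uniform limit of $G_\delta$ on balls. It is therefore weakly continuous on balls, and it is even by (A.4). Since $X(-u)=-X(u)$, the two tails have the same constant.

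It remains to prove positivity. The subspace $W=\{v\in\mathcal E:X(v)=0\text{ a.s.}\}$ is closed by Lemma 7. If $v\in W$, then $S_1(v)=\mathbb E[X(v)\mid\mathcal F_1]=0$, and hence $M_1v\in W$ almost surely. So $W$ is invariant under $\mathcal M$. It is not all of $\mathcal E$, because that would force $q_1=0$, contrary to (A1). Lemma 8(i) gives $W=\{0\}$.

By Fatou's lemma, $\|X(v)\|_1=\sup_k\|S_k(v)\|_1$ is $z$-lower semicontinuous on balls. It is thus bounded away from zero on the compact set $\mathcal K=\{v\in B_{L_0}:e(v)\ge1\}$. For $v\in\mathcal K$, the variables $X(v)$ are centered and bounded in $L^p$. Hölder's inequality gives $c>0$ such that $\mathbb P(X(v)>c)\ge c$ and $\mathbb P(X(v)<-c)\ge c$. Consequently

$$\mathbb P(|y+X(v)|>c)\ge c\qquad\text{for all }y\in\mathbb R,\ v\in\mathcal K.$$

Let $u\ne0$ and let $r$ be large. On the event $\mathcal D$ of (B.11) we have $\Pi_{\tau_r}u/r\in\mathcal K$. Moreover (B.11) implies $\mathbb P(\mathcal D)\ge e(u)/(2L_0^\alpha r^\alpha)$. Conditioning on $\mathcal F_{\tau_r}$ gives $\mathbb P(|X(u)|>cr)\ge c\,\mathbb P(\mathcal D)$. Hence $c_\alpha(u)>0$.

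**Step 5: proof of (ii).** Let $Q_m$ be the projection onto the closed span of $\{\varphi_i:i>m\}$. By Lemma 7, $\langle\varphi_i,\xi\rangle=\sqrt{\lambda_i}X(\varphi_i)$. Let $\gamma_i$ be independent standard Gaussians, independent of the data, and put

$$\zeta=\sum_{m<i\le m'}\sqrt{\lambda_i}\,\gamma_i\varphi_i.$$

Given the data, $X(\zeta)$ is a centered Gaussian with standard deviation $\|(Q_m-Q_{m'})\xi\|$. Applying (B.9) conditionally on $\zeta$, we get

$$\mathbb P(\|(Q_m-Q_{m'})\xi\|>t)\le C\,\mathbb P(|X(\zeta)|>t)\le C\big(t^{-\alpha}\mathbb EN(\zeta)^\alpha+t^{-s}\mathbb EN(\zeta)^s\big).$$

The proof of (B.4) applies to the Gaussian vector $\zeta$ and gives

$$\|N(\zeta)\|_s^p\le C\sum_k\mathbb E\|\Sigma^{1/2}\Pi_k\Sigma^{1/2}Q_m\|_{HS}^p.$$

The right side tends to zero as $m\to\infty$, by dominated convergence. Letting $m'\to\infty$, we see that $\epsilon_m:=\sup_{t\ge1}t^\alpha\mathbb P(\|Q_m\xi\|>t)$ is finite for $m\ge0$ and tends to zero.

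For a test function $\psi$ on $\mathcal H$, inequality (A.2) now gives

$$\limsup_{t\to\infty} t^\alpha\big|\mathbb E\psi(\xi/t)-\mathbb E\psi((I-Q_m)\xi/t)\big|\le C\delta\epsilon_0+C\delta^{-\alpha}\epsilon_m.$$

By Step 3, $t^\alpha\mathbb E\psi((I-Q_m)\xi/t)$ converges for each $m$. Hence $t^\alpha\mathbb E\psi(\xi/t)$ converges. Taking $\psi=\psi_\delta\circ\Phi$ and arguing as in (A.7) proves that $t^\alpha\mathbb P(\Phi(\xi)>t)$ converges. For $\Phi=\|\cdot\|$ the limit is positive, since $\|\xi\|\ge\sqrt{\lambda_1}|X(\varphi_1)|$. ∎

### A.2 Proof of Theorem 2

Lemma 7 and Theorem 1 show that (i) implies (ii) and (iii). Assume now that (ii) or (iii) holds. From Appendix B we use only (B.3), (B.5), (B.6) and the identity in law (B.7). None of these requires summability.

**Step 1: square summability.** Given all the inputs, the vector $\Xi_k$ of (B.7) has the form $v_0+\sum_i\varepsilon_iv_i$ with fixed vectors $v_i$. Its conditional fourth moment is therefore at most a constant times the square of its conditional second moment. The latter is at least

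$$D_k=\frac{\eta^2\,\mathbb E\varepsilon^2}{b^2}\sum_{j\le k}\sum_{i\in\Omega_j}\|\Sigma^{1/2}\Pi_{j-1}^*a_i\|^2.$$

The Paley–Zygmund inequality gives $\mathbb P(D_k>2t^2)\le C\,\mathbb P(\|\Xi_k\|>t)$. As $D_k$ is nondecreasing, either hypothesis implies $\mathbb ED_\infty^{p/2}<\infty$.

Put $f_j=\|\Sigma^{1/2}\Pi_{j-1}^*a_{bj}\|$. By (B.3), $\theta_{j-1}\le C\,\mathbb E[f_j\mid\mathcal F_{j-1}]$. So (I5) shows that $\Theta=\sum_j\theta_j^2$ satisfies $\mathbb E\Theta^{p/2}<\infty$.

**Step 2: one long block has a small effect.** Put

$$\bar\theta_n=\|\Sigma T^n\|_{HS},\qquad \gamma_{L,n}=\mathbb E\|\Sigma^{1/2}T^n\Pi_L\Sigma^{1/2}\|_{HS}^p.$$

Condition (3.2) forces $\|T\|\le1$, so $\bar\theta_n$ decreases to zero. We have the martingale expansion

$$T^n\Pi_L=T^{n+L}+\sum_{j=1}^LT^{n+L-j}Z_j\Pi_{j-1}.$$

Bound its conditional variances by (B.5). Then (I3), or orthogonality if $p=2$, gives

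$$\gamma_{L,n}\le C\,\mathbb E\Big(\bar\theta_{n+L}^2+\sum_{j=1}^L\bar\theta_{n+L-j}^2\,\theta_{j-1}^2\Big)^{p/2}.$$

The integrand tends to zero almost surely as $L\to\infty$, and it is at most $\bar\theta_n^p(1+\Theta)^{p/2}$. By (3.2) and dominated convergence, $\Gamma_L:=\sum_n\gamma_{L,n}\to0$.

**Step 3: iteration.** Let $w_n=\mathbb E\theta_n^p$. Expand the last $n$ factors of $\Pi_{L+n}$ by (B.6), and condition on $\mathcal F_L$. Then (I1) and (B.5) give

$$w_{L+n}\le C\gamma_{L,n}+C\sum_{j=1}^nw_{n-j}\,\gamma_{L,j-1}.$$

Choose $L$ with $C\Gamma_L\le\frac12$. Summing over $n\le m$ gives

$$\sum_{n\le L+m}w_n\le\sum_{n<L}w_n+\frac12+\frac12\sum_{n\le m}w_n.$$

The partial sums are thus bounded, which is (i). ∎

### A.3 Proof of Proposition 3

A Gaussian law with injective covariance satisfies (A2), (A3) and (3.1).

**(i)** The Gaussian fourth-moment formula shows that $C_k=\mathbb E[\Pi_k\Sigma\Pi_k^*]$ is diagonal. Put $w_k=\operatorname{tr}(\Sigma C_k)=\mathbb E\theta_k^2$ and $m_i=1-2\eta\lambda_i+(1+1/b)\eta^2\lambda_i^2>0$. The same formula gives

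$$(C_{k+1})_{ii}=m_i(C_k)_{ii}+\frac{\eta^2}b\lambda_iw_k.$$

With $J_k=\sum_i\lambda_i^2m_i^k$, this becomes the renewal equation

$$w_k=J_k+\frac{\eta^2}b\sum_{l<k}J_{k-1-l}\,w_l.$$

So $\sum w_k<\infty$ exactly when $(\eta^2/b)\sum J_k<1$. This means that all $m_i<1$ and the sum in (4.1) is less than one, which is the condition $\eta<\eta_{crit}$.

**(ii)** A superscript $(d)$ refers to the truncated problem. Given the first $d$ coordinates of all inputs, the conditional mean of $\Pi_k$ is block diagonal, with first block $\Pi_k^{(d)}$. The same is true of $\Pi_k^{(d+1)}$. Jensen's inequality gives $h_d\le h_{d+1}\le h$ on $[1,\infty)$.

It also gives $\mathbb E(\theta_k^{(d)})^p\le\mathbb E\theta_k^p\to0$, so $h_d(p)<1$ by submultiplicativity. The function $h_d$ is log-convex, and it is unbounded by Step 1 of Lemma 11. Hence $\alpha_d$ exists, is unique, and satisfies $\alpha_d\ge\alpha_{d+1}\ge\alpha$.

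Fix $s>\alpha$ and put $w_n=\mathbb E\theta_n^s$. We claim that $w_n$ is unbounded. Apply the two telescoping identities in Step 1 of Lemma 11 in succession. They bound $\|\Pi_n\|$ by one plus a constant times a sum of $O(n^2)$ terms. Each term has the law of $\|a\|^2$ or of $\|a\|\|a'\||\langle a',\Pi_la\rangle|$, where $l<n$ and $a,a',\Pi_l$ are independent. By (B.3), the latter has $L^s$ norm at most $Cw_l^{1/s}$. So a bounded sequence $w_n$ would give $h(s)\le1$, and the claim follows.

For bounded operators $B,B'$, the Gaussian fourth-moment formula gives

$$\mathbb E\|BZB'\|_{HS}^2\ge\frac{\eta^2}b\|B\Sigma^{1/2}\|_{HS}^2\|\Sigma^{1/2}B'\|_{HS}^2.$$

By (B.5) with exponent $4$ and Hölder's inequality, the $L^1$ norm of $BZB'$ satisfies the corresponding lower bound. Centering increases an $L^s$ norm by at most a factor of two. Hence

$$\mathbb E\|BMB'\|_{HS}^s\ge c\,\|B\Sigma^{1/2}\|_{HS}^s\|\Sigma^{1/2}B'\|_{HS}^s,$$

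where $c>0$ depends only on $s,\eta,b$. It follows that $w^{(d)}_{n+l+1}\ge c\,w^{(d)}_nw^{(d)}_l$ for every $d$.

Choose $n$ with $cw_n>1$. By Fatou's lemma, $cw_n^{(d)}>1$ for all large $d$. For these $d$, the sequence $w^{(d)}$ grows exponentially along an arithmetic progression. Thus $h_d(s)>1$ and $\alpha_d<s$.

**(iii)** Set $\lambda_1=1$. For a standard Gaussian $\gamma$, choose $\eta>0$ with $\mathbb E|1-\eta\gamma^2|^{p'}=1$. This is possible because the expectation is below one for small $\eta$ and tends to infinity. Then $\alpha_1=p'$ and $\mathbb E|1-\eta\gamma^2|^p<1$. Take $0<\lambda_i\le\min(1,1/\eta)$ for $i\ge2$, with $\epsilon=\sum_{i\ge2}\lambda_i^{p-1}$ small. The constants below depend only on $p$ and $\eta$.

For an independent input $a$, define

$$y_i(k)=\lambda_i^{p/2}\,\mathbb E|\langle\Pi_ka,\varphi_i\rangle|^p,\qquad y(k)=\sum_iy_i(k)\ge\mathbb Ez(\Pi_ka)^p.$$

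Every centered $D$ satisfies $\mathbb E|x+D|^p\le|x|^p+C\,\mathbb E|D|^p$. Also $\mathbb E|\langle Zv,\varphi_i\rangle|^p\le C\lambda_i^{p/2}z(v)^p$. Hence

$$y_i(k+1)\le(1-\eta\lambda_i)y_i(k)+C\lambda_i^p\,y(k)\qquad(i\ge2).$$

The first coordinate of $Mv$ is

$$(1-\eta\langle a,\varphi_1\rangle^2)\langle v,\varphi_1\rangle-\eta\langle a,\varphi_1\rangle\langle Q_1a,v\rangle.$$

Using $|x+y|^p\le(1+\delta)|x|^p+C_\delta|y|^p$, we find $\vartheta<1$ with

$$y_1(k+1)\le\vartheta y_1(k)+C\sum_{i\ge2}y_i(k).$$

Since $y_i(0)=C\lambda_i^p$, each $y(k)$ is finite. Put $Y_i=\sum_{k\le n}y_i(k)$ and $Y=\sum_iY_i$. Summing the recursions gives $Y_i\le C\lambda_i^{p-1}(1+Y)$ for $i\ge2$, and $Y_1\le C+C\sum_{i\ge2}Y_i$. So $Y\le C+C\epsilon(1+Y)$.

For small $\epsilon$ this bounds $Y$ uniformly in $n$, and (A4a) follows from (B.3). Theorem 1 and part (ii) give $p<\alpha\le p'$. ∎

### A.4 Proof of Corollary 4

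The feature map is continuous and injective, and $\|a\|=1$. So $a$ has compact support and (A3) holds. The features have positive inner products and span a dense subspace, which gives (A2). The kernel is strictly positive definite, so $\mathcal H$ is infinite-dimensional and $\lambda_1<\operatorname{tr}\Sigma=1$. The interval of stepsizes is therefore nonempty. Finally,

$$\mathbb E\|Mu\|^2\le\|u\|^2-\eta\Big(2-\eta\,\frac{1+(b-1)\lambda_1}b\Big)z(u)^2.$$

Telescoping gives (A4b). Apply Theorem 1 with $u=\mathsf k(\omega_0,\cdot)$. ∎

## Appendix B. Supporting Lemmas

We assume (A1)–(A4) and keep the notation of Appendix A. The first lemma describes the norm $N$.

**Lemma 5.** *For $u\in\mathcal E$,*

$$\mathbb EN(Mu)^p=N(u)^p-z(u)^p,\qquad N(T^ku)^p\le\mathbb EN(\Pi_ku)^p\downarrow0. \tag{B.1}$$

*The variable $N(a)$ has moments of all orders, $\sum_k\mathbb E\theta_k^p<\infty$, and $|1-\eta\lambda_i|<1$ for all $i$. For $u\in\mathcal H$,*

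$$\frac{\|u\|^2}{2\eta}\le\sum_kz(T^ku)^2\le\Big(\sum_kz(T^ku)^p\Big)^{2/p}\le N(u)^2. \tag{B.2}$$

*The space $(\mathcal E,N)$ is a separable Banach space. Each ball $B_L$ is $z$-compact, and $z$-convergence on it coincides with weak convergence in $\mathcal H$.*

*Proof.* Shifting the index in the definition of $N$ and using Jensen's inequality gives (B.1). Under (A4b), $N(a)$ is bounded and $\sum_k\mathbb E\theta_k^2=\sum_i\lambda_iN(\varphi_i)^2<\infty$.

Under (3.1), let $B$ be a bounded operator and apply Minkowski's inequality to $\|Ba\|^2=\sum_i\langle a,B^*\varphi_i\rangle^2$. This gives the upper bound in

$$c\,\|B\Sigma^{1/2}\|_{HS}\le\|Ba\|_s\le C\|B\Sigma^{1/2}\|_{HS}\qquad(s\ge1). \tag{B.3}$$

The lower bound follows by interpolating $L^2$ between $L^1$ and $L^4$. Minkowski's inequality in $L^{s/p}$ then gives

$$\|N(a)\|_s^p\le C\sum_k\mathbb E\theta_k^p\qquad(s\ge p). \tag{B.4}$$

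In both cases $a\in\mathcal E$ almost surely. So $z(T^ka)\le N(T^ka)\to0$, which forces $|1-\eta\lambda_i|<1$. Now (B.2) follows from Jensen's inequality and the identity

$$\sum_kz(T^ku)^2=\sum_i\frac{\langle u,\varphi_i\rangle^2}{\eta(2-\eta\lambda_i)}.$$

The operator $\Sigma^{1/2}$ is compact and injective, so $z$ metrizes weak convergence on bounded subsets of $\mathcal H$. By Fatou's lemma, $N$ is lower semicontinuous along weakly convergent sequences. Together with (B.2), this gives the compactness of $B_L$ and the completeness of $\mathcal E$. Finally, $u\mapsto(\Sigma^{1/2}\Pi_ku)_k$ embeds $\mathcal E$ isometrically in a separable $L^p$ space. ∎

Since $\mathcal E$ is separable and its balls are Borel in $\mathcal H$, the input $a$ is a random element of $\mathcal E$. Moreover $\Sigma u=\mathbb E[\langle a,u\rangle a]$ as a Bochner integral in $\mathcal E$.

We record two more facts. Under (3.1), the Cauchy–Schwarz inequality and (B.3) give

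$$\big\|\,\|BZB'\|_{HS}\big\|_s\le C\|B\Sigma^{1/2}\|_{HS}\|\Sigma^{1/2}B'\|_{HS}. \tag{B.5}$$

Telescoping gives

$$\Pi_k=T^k+\sum_{j=1}^k\Pi_{j+1,k}\,Z_jT^{j-1}. \tag{B.6}$$

The summands in (B.6) are martingale differences when read in the order $j=k,k-1,\dots,1$.

**Lemma 6.**

*(i) For $u\in\mathcal H$ and $s\ge2$, we have $\mathbb EN(Zu)^2\le Cz(u)^2$ and $\mathbb E|\langle u,q_1\rangle|^s\le Cz(u)^2\|u\|^{s-2}$.*

*(ii) Let $\nu_n\le CN$ be seminorms on $\mathcal E$ that tend to zero pointwise. Then $\mathbb E\nu_n(Zu)^2\le o(1)\,z(u)^2$, uniformly in $u$.*

*(iii) For $s>2$, we have $\mathbb EN(Zu)^s=o(z(u)^2)$ as $z(u)\to0$, uniformly in $u\in B_1$.*

*(iv) For $u\in\mathcal H$, we have $N(u)^p\le C\sum_kz(T^ku)^p$.*

*Proof.* For $r\ge0$ and $j>0$, uniformly in $u$,

$$\mathbb E\big[(N(a)+|\varepsilon|)^r\langle a,u\rangle^2\big]\le Cz(u)^2,\qquad \mathbb E\big[\nu_n(a)^jN(a)^r\langle a,u\rangle^2\big]\le o(1)\,z(u)^2.$$

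Under (A4a), these follow from the Cauchy–Schwarz inequality and dominated convergence. Under (A4b), the support of $a$ is compact in $\mathcal E$, so $\nu_n\to0$ uniformly on it.

Every continuous seminorm $\nu$ on $\mathcal E$ satisfies $\|\nu(Zu)\|_s\le2\eta\|\nu(a)\langle a,u\rangle\|_s$. Parts (i) and (ii) follow. For (iii), take $u_n\in B_1$ with $z(u_n)\to0$, and use $\nu_n=|\langle\cdot,u_n\rangle|$, $j=s-2$ and $r=s$.

For (iv), apply (I1) to (B.6) and sum over $k$. This gives

$$N(u)^p\le C\sum_kz(T^ku)^p+C\sum_j\mathbb EN(ZT^ju)^p,$$

and (i) completes the proof. ∎

Next we construct the limits in Theorem 1.

**Lemma 7.** *For $u\in\mathcal E$, the martingale $S_k(u)$ converges almost surely and in $L^p$. Its limit $X(u)$ is centered, is linear in $u$, and satisfies $\|X(u)\|_p\le CN(u)$. For every $x_0\in\mathcal H$, $\langle u,x_k-x_\star\rangle\to X(u)$ in law. Moreover,*

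$$\Sigma^{1/2}(x_k-x_\star)\overset{d}{=}\Xi_k:=\Sigma^{1/2}\Pi_k^*(x_0-x_\star)+\sum_{j=1}^k\Sigma^{1/2}\Pi_{j-1}^*q_j, \tag{B.7}$$

*and $\Xi_k$ converges in $L^p$ to $\xi:=\sum_{j\ge1}\Sigma^{1/2}\Pi_{j-1}^*q_j$.*

*Proof.* Put $v=x_0-x_\star$. Reversing the order of the first $k$ batches shows that $x_k-x_\star$ has the law of $\Pi_k^*v+\sum_{j\le k}\Pi_{j-1}^*q_j$. By Lemma 6(i),

$$\mathbb E|\langle\Pi_{j-1}u,q_j\rangle|^p\le C\,\mathbb Ez(\Pi_{j-1}u)^p,\qquad \mathbb E\|\Sigma^{1/2}\Pi_{j-1}^*q_j\|^p\le C\,\mathbb E\theta_{j-1}^p.$$

So both martingales converge, by (I1). Also $\langle\Pi_ku,v\rangle\to0$ in $L^p$, by (B.1) and (B.2).

Since $\Pi_k^*$ has the law of $\Pi_k$, it remains to show that $\mathbb Ez(\Pi_kv)^p\to0$. Under (A4b) this holds because $v\in\mathcal E$. Under (A4a), (B.5), (B.6) and (I1) give

$$\mathbb Ez(\Pi_kv)^p\le Cz(T^kv)^p+C\sum_{j=1}^k\mathbb E\theta_{k-j}^p\,z(T^{j-1}v)^p.$$

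The last sum is the convolution of a summable sequence with a null sequence, so it tends to zero. ∎

Let $\mathcal A$ be the support of $a$ in $\mathcal E$, and define

$$\mathcal M=\Big\{I-\frac\eta b\sum_{i=1}^bv_i\otimes v_i:\ v_1,\dots,v_b\in\mathcal A\Big\}.$$

By continuity, if $MU$ lies almost surely in a closed subset of $\mathcal E^m$, then $M_*U$ lies in it for every $M_*\in\mathcal M$. Let $\Lambda$ be the set of $\kappa<-1$ that occur as the smallest eigenvalue, with multiplicity one, of some $M_*\in\mathcal M$.

**Lemma 8.**

*(i) The only closed $\mathcal M$-invariant subspaces of $\mathcal E$ are $\{0\}$ and $\mathcal E$.*

*(ii) Let $\kappa\in\Lambda$, with operator $M_*$ and unit eigenvector $w$. Then $\kappa^{-n}M_*^nv\to\langle v,w\rangle w$ in $\mathcal E$ for every $v\in\mathcal E$.*

*(iii) The set $\Lambda$ generates a dense subgroup of the multiplicative group $\mathbb R\setminus\{0\}$.*

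*Proof.* (i) Let $W\ne\{0\}$ be closed and invariant. A batch of $b$ copies of $v\in\mathcal A$ shows that $\langle v,u\rangle v\in W$ for all $u\in W$. So each $v\in\mathcal A$ lies in $W$ or is orthogonal to $W$. By (A2), $W$ is dense in $\mathcal H$, and therefore $\mathcal A\subset W$. It follows that $\Sigma\mathcal H\subset W$, so $u-T^ku\in W$ for all $u\in\mathcal E$. Now (B.1) gives $W=\mathcal E$.

(ii) The operator $M_*$ is the identity on the orthogonal complement of a finite-dimensional subspace of $\mathcal E$. All its eigenvalues other than $\kappa$ lie in $(\kappa,1]$, so they have modulus less than $|\kappa|$. The claim follows by decomposing $v$ into finitely many eigenvectors in $\mathcal E$.

(iii) Choose $v\in\mathcal A$ with $\kappa=1-\eta\|v\|^2<-1$. Then $\kappa\in\Lambda$. By (A3) there are $v_n\in\mathcal A\setminus\{\pm v\}$ with $v_n\to v$. If $b=1$, they can be chosen with $\|v_n\|\ne\|v\|$.

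When $\|v_n\|\ne\|v\|$, use the batch $(v_n,\dots,v_n)$. Otherwise use $(v,\dots,v,v_n)$, whose smallest eigenvalue exceeds $\kappa$ because $v_n$ is not parallel to $v$. For large $n$ we obtain $\kappa_n\in\Lambda\setminus\{\kappa\}$ with $\kappa_n\to\kappa$. The closed group generated by $\Lambda$ thus contains $(0,\infty)$ and a negative number. ∎

The next two lemmas replace the spectral gap. The first bounds the whole trajectory in terms of the much weaker norm $z$.

**Lemma 9.** *For $s>2$, $u\in\mathcal E$ and any stopping time $\tau\le\infty$,*

$$\Big\|\sup_{k\le\tau}N(\Pi_ku)\Big\|_s+\Big\|\sup_{k\le\tau}|S_k(u)|\Big\|_s\le C\Big(N(u)+\Big\|\sup_{k<\tau}z(\Pi_ku)\Big\|_s\Big).$$

*Proof.* **Step 1: a drift inequality.** We claim that

$$\mathbb EN(Mu)^{2s}\le N(u)^{2s}+Cz(u)^{2s}.$$

Normalize $N(u)=1$. The left side is then bounded, so it suffices to show that it is at most one when $z(u)$ is small.

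Put $Y=N(Mu)^p$, $\Delta=Y-N(Tu)^p$ and $r=2s/p>2$. By (B.1), $\mathbb EY=1-z(u)^p$. Taylor's formula around $\mathbb EY$ gives

$$\mathbb EY^r\le1-z(u)^p+C\big(\mathbb E\Delta^2+\mathbb E|\Delta|^r\big).$$

We show that the last term is $o(z(u)^p)$. Since $|\Delta|\le C(N(Zu)+N(Zu)^p)$, Lemma 6 gives $\mathbb E\Delta^2=O(z(u)^2)$ and $\mathbb E|\Delta|^r=o(z(u)^2)$. This is enough if $p<2$.

If $p=2$, then $N$ comes from an inner product $[\cdot,\cdot]$, and $\Delta=2[Tu,Zu]+N(Zu)^2$. Take $u_n$ with $N(u_n)=1$ and $z(u_n)\to0$. The sequence $Tu_n$ is bounded in the Hilbert space $\mathcal E$ and tends to zero weakly in $\mathcal H$. It therefore tends to zero weakly in $\mathcal E$. Lemma 6(ii) with $\nu_n=|[Tu_n,\cdot]|$, together with Lemma 6(iii), gives $\mathbb E\Delta^2=o(z(u_n)^2)$. The claim follows.

**Step 2: the maximal inequality.** By monotone convergence we may assume that $\tau$ is bounded, so all the moments below are finite. Write

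$$z_k=z(\Pi_ku),\qquad N^*=\max_{k\le\tau}N(\Pi_ku),\qquad z^*=\max_{k<\tau}z_k,\qquad A=\sum_{k<\tau}z_k^p.$$

By the definition of $N$, we have $\mathbb E[\sum_{k\le j<\tau}z_j^p\mid\mathcal F_k]\le(N^*)^p$. So (I4) gives $\|A^{1/p}\|_s\le C\|N^*\|_s$.

By Step 1, the process $N(\Pi_{k\wedge\tau}u)^{2s}$ is dominated, in the sense of (I3), by $N(u)^{2s}+C\sum_{j<k\wedge\tau}z_j^{2s}$. Apply (I3) with exponent $\frac12$, and then Hölder's inequality:

$$\|N^*\|_s^s\le CN(u)^s+C\,\mathbb E\big[(z^*)^{s-p/2}A^{1/2}\big]\le CN(u)^s+C\|z^*\|_s^{s-p/2}\|N^*\|_s^{p/2}.$$

Young's inequality gives the bound for $N^*$. Finally, (I2), Lemma 6(i) and $\sum_{k<\tau}z_k^2\le A^{2/p}$ give

$$\mathbb E\max_{k\le\tau}|S_k(u)|^s\le C\,\mathbb EA^{s/p}+C\,\mathbb E\big[A^{2/p}(N^*)^{s-2}\big]\le C\|N^*\|_s^s.\qquad∎$$

The second lemma says that a vector lying mostly in the slow directions is unlikely ever to start a large excursion.

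**Lemma 10.** *We have $\mathbb P(\sup_kz(\Pi_ku)>1)\to0$ as $z(u)\to0$, uniformly in $u\in B_1$.*

*Proof.* Fix $L$. Using (B.6), write $\Pi_ku=T^ku+Y_k+Y_k'$, where $Y_k$ collects the terms with $k-j\ge L$ and $Y_k'$ collects the others. We have $z(T^ku)\le z(u)$.

Let $\nu_L(v)^p=\sum_{l\ge L}\mathbb Ez(\Pi_lv)^p$. By (I1), Lemma 6(ii) and (B.2),

$$\sum_k\mathbb Ez(Y_k)^p\le C\sum_j\mathbb E\nu_L(ZT^ju)^p\le\delta_L\sum_jz(T^ju)^p\le\delta_L,$$

where $\delta_L\to0$ as $L\to\infty$, independently of $u$.

Each $Y_k'$ has at most $L$ terms. All the vectors $T^ju$ lie in $B_1$ and satisfy $z(T^ju)\le z(u)$. So Lemma 6(iii) and (B.2) give, as $z(u)\to0$,

$$\sum_k\mathbb Ez(Y_k')^4\le C_L\sum_j\mathbb EN(ZT^ju)^4\le C_L\,o(1)\sum_jz(T^ju)^2\le C_L\,o(1).$$

By Markov's inequality and a union bound, the upper limit of the probability in question is at most $3^p\delta_L$. Now let $L\to\infty$. ∎

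We can now construct the invariant norm.

**Lemma 11.** *We have $p<\alpha<\infty$. If $\dim\mathcal H=\infty$, then $\rho=0$ and $h=1$ on $[0,\alpha]$. There is a harmonic function $e$ on $\mathcal E$ such that $e^{1/\alpha}$ is a norm, $e\le N^\alpha$, and $e$ is $z$-continuous on each $B_L$. For every $\delta>0$,*

$$z\le\delta N+C_\delta\,e^{1/\alpha}.$$

*Proof.* **Step 1: growth rates.** For $s\ge1$, define

$$\tilde h(s)=\lim_{k\to\infty}\Big(\sup_{u\in B_1}\mathbb EN(\Pi_ku)^s\Big)^{1/k}.$$

The limit exists by submultiplicativity. The identities

$$\Pi_k-I=\sum_{j\le k}(M_j-I)\Pi_{j-1}=\sum_{j\le k}\Pi_{j+1,k}(M_j-I)$$

give, for $u\in B_1$,

$$N(\Pi_ku)\le1+C\sum_{j\le k}\sum_{i\in\Omega_j}N(a_i)^2\|\Pi_{j-1}\|,\qquad \|\Pi_k\|\le1+C\sum_{j\le k}\sum_{i\in\Omega_j}\|a_i\|\,N(\Pi_{j+1,k}a_i).$$

In each term, $a_i$ is independent of the product. Hence $\max(\tilde h,1)=\max(h,1)$. By (B.1), $\tilde h(p)\le1$, so $\alpha\ge p$.

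Choose $v\in\mathcal A$ with $\eta\|v\|^2>2$. Put $w=v/\|v\|$ and $M_*=I-\eta v\otimes v$, and choose $\delta>0$ with $4\delta<\eta\|v\|^2-2$. Every operator within $\delta$ of $M_*$ preserves the cone

$$\{u:\|u-\langle u,w\rangle w\|\le|\langle u,w\rangle|\},$$

and multiplies $|\langle u,w\rangle|$ by at least $1+2\delta$ there. So

$$h(s)\ge\mathbb P(\|M-M_*\|\le\delta)\,(1+2\delta)^s,$$

and $\alpha<\infty$.

The function $h$ is finite, positive and log-convex, hence continuous on $(0,\infty)$. Thus $h(\alpha)=1$. In infinite dimensions $\|\Pi_k\|\ge1$. Therefore $h=1$ on $[0,\alpha]$ and $0\le\rho\le p^{-1}\log h(p)=0$.

**Step 2: approximate eigenfunctions.** Let $s>\alpha$, so that $\tilde h(s)=h(s)>1$. For $0<\vartheta<1/h(s)$, put

$$V(u)=\sum_{k\ge0}\vartheta^k\,\mathbb EN(\Pi_ku)^s,\qquad A=\sup_{B_1}V<\infty.$$

Then $\vartheta PV=V-N^s\le(1-1/A)V$. Iteration gives $\vartheta h(s)\le1-1/A$. So $A\to\infty$ as $\vartheta\uparrow1/h(s)$.

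Take $s_n\downarrow\alpha$ with $s_n\le\alpha+1$. We can then choose $\vartheta_n<1/h(s_n)$ such that $\vartheta_n\to1$ and $A_n(1-\vartheta_n)\ge n$. The functions $f_n=V_n/A_n$ satisfy

$$f_n\le N^{s_n},\qquad \sup_{B_1}f_n=1,\qquad f_n=N^{s_n}/A_n+\vartheta_nPf_n.$$

For $u\in B_1$, let $\sigma=\inf\{k:z(\Pi_ku)>1\}$ and $N^*=\sup_{k\le\sigma}N(\Pi_ku)$. Lemma 9 gives $\|N^*\|_{2\alpha+2}\le C$. Splitting the series for $V_n$ at time $\sigma$, we get

$$f_n(u)\le\frac{\mathbb E(N^*)^{s_n}}{A_n(1-\vartheta_n)}+\mathbb E[(N^*)^{s_n};\sigma<\infty]\le\frac Cn+C\,\mathbb P(\sigma<\infty)^{1/2}.$$

By Lemma 10, there is a function $\varpi$ with $\varpi(t)\to0$ as $t\to0$ such that

$$f_n(u)\le C/n+\varpi(z(u))\qquad\text{for all }n\text{ and all }u\in B_1.$$

**Step 3: the limit.** The functions $f_n^{1/s_n}$ are norms bounded by $N$. Since $\mathcal E$ is separable, a subsequence converges pointwise to a seminorm, which we call $e^{1/\alpha}$. Then $e\le N^\alpha$, and $Pe=e$ by dominated convergence. Also $e\le\varpi(z)$ on $B_1$, so the triangle inequality shows that $e$ is $z$-continuous on balls.

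To see that $e\not\equiv0$, choose $v_n\in B_1$ with $f_n(v_n)\ge\frac12$. Along a further subsequence, $z(v_n-v)\to0$ for some $v\in B_1$. Step 2 gives $f_n((v_n-v)/2)\to0$, and so $e(v)\ge\frac12$.

The set $\{e=0\}$ is a closed subspace, and it is $\mathcal M$-invariant because $e$ is harmonic. By Lemma 8(i) it is $\{0\}$, so $e^{1/\alpha}$ is a norm.

If $\alpha=p$, then $e(u)=\mathbb Ee(\Pi_ku)\le\mathbb EN(\Pi_ku)^p\to0$ for every $u$, which is impossible. Hence $\alpha>p$.

Finally, $e$ is bounded away from zero on the compact set $\{u\in B_1:z(u)\ge\delta\}$. This gives the last inequality of the lemma. ∎

The last lemma controls the trajectory at the time it first crosses a high level.

**Lemma 12.** *Fix $m\ge1$ and $s>\max(\alpha,2)$. For $U\in\mathcal E^m$ and $r,t>0$, we have $\mathbb P(\tau_r<\infty)\le e(U)r^{-\alpha}$ and*

$$\mathbb E\sup_{k\le\tau_r}\big(N(\Pi_kU)^s+|S_k(U)|^s\big)\le C\big(N(U)^s+e(U)r^{s-\alpha}\big), \tag{B.8}$$

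$$\mathbb P(|X(U)|>t)\le C\big(e(U)t^{-\alpha}+N(U)^st^{-s}\big). \tag{B.9}$$

*Every measurable harmonic $f$ with $|f|\le Ce$ satisfies*

$$f(U)=\mathbb E[f(\Pi_{\tau_r}U);\tau_r<\infty]. \tag{B.10}$$

*There is $L_0$ such that, for every $U\ne0$ and all sufficiently large $r$ (depending on $U$), the event $\mathcal D=\{\tau_r<\infty,\ N(\Pi_{\tau_r}U)\le L_0r\}$ satisfies*

$$\mathbb E[e(\Pi_{\tau_r}U);\mathcal D]\ge\tfrac12e(U). \tag{B.11}$$

*Proof.* The first claim is the maximal inequality for the nonnegative martingale $e(\Pi_kU)$. It implies

$$\mathbb E\sup_{k<\tau_r}e(\Pi_kU)^{s/\alpha}\le\int_0^rst^{s-1}e(U)t^{-\alpha}\,dt=\frac s{s-\alpha}\,e(U)r^{s-\alpha}.$$

Apply Lemma 9 to each coordinate of $U$, with the stopping time $\tau_r\wedge n$. Insert $z\le\delta N+C_\delta e^{1/\alpha}$ on the right, and fix $\delta$ small enough to absorb the term containing $N$. Letting $n\to\infty$ gives (B.8). Then (B.9) follows from

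$$\mathbb P(|X(U)|>t)\le\mathbb P(\tau_t<\infty)+\mathbb P(|S_{\tau_t}(U)|>t).$$

For (B.10), start from $f(U)=\mathbb Ef(\Pi_{\tau_r\wedge n}U)$. By (B.8), the integrands are dominated by an integrable variable. By (B.1), $f(\Pi_nU)\to0$ in probability. Letting $n\to\infty$ proves the identity.

Finally, (B.8) and $e\le N^\alpha$ give

$$\mathbb E\big[e(\Pi_{\tau_r}U);\ \tau_r<\infty,\ N(\Pi_{\tau_r}U)>Lr\big]\le CL^{\alpha-s}\big(r^{\alpha-s}N(U)^s+e(U)\big).$$

For large $r$, the right side is at most $2CL^{\alpha-s}e(U)$. Choose $L_0$ with $2CL_0^{\alpha-s}\le\frac12$, and apply (B.10) with $f=e$. This gives (B.11). ∎
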